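# A Short Proof of Limit Theorems for the Risk Estimate in Models with Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hard and soft thresholding of wavelet coefficients at the universal threshold is studied for independent noise with a symmetric density of order $x^\alpha e^{-\theta x^\beta}$ at infinity. A short proof is given of Shestakov's theorem that the mean-square risk estimate is asymptotically normal when the signal is uniformly Lipschitz regular with exponent $\gamma>1/2$. One pointwise inequality reduces the theorem to the central limit theorem for independent identically distributed variables. The same inequality gives strong consistency for $\gamma\geqslant1/2$. An example shows that both conclusions can fail for hard thresholding when $\gamma<1/2$.

*Keywords:* thresholding, non-Gaussian noise, risk estimate, asymptotic normality, strong consistency.

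## 1. INTRODUCTION

A regular signal has few large wavelet coefficients, so much of the noise can be removed by discarding the small ones [1, 2]. The risk of this procedure depends on the unknown signal, but it can be estimated from the data [3]. For Gaussian noise, the risk estimate was shown to be asymptotically normal in [4] and strongly consistent in [5]. Analogous results exist for other thresholding rules (see, e.g., [6]).

Shestakov studied the universal threshold for noise with tails of order $x^\alpha e^{-\theta x^\beta}$ in [7]. In [8] he proved asymptotic normality of the risk estimate in this model for Lipschitz exponents $\gamma>1/2$. That proof, the only one I know for this model, splits the coefficients once to bound the bias and again to treat the fluctuations. It takes the bias bounds from arguments in [7], takes the limiting variance from arguments in [4], and then checks the Lindeberg condition.

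In this note the same theorem is proved without any of these steps. A single pointwise inequality, valid at every scale and for both thresholding rules, shows that the error of the risk estimate is close in $L^1$ to the centered sum of squares of the noise. The classical central limit theorem then applies. Strong consistency for $\gamma\geqslant1/2$ follows from the same bound, with no concentration inequality.

Two of the underlying ideas are known. The leading role of a sum of squares is reflected in the normalization in [8] and in the Gaussian identities of [9]. As I recall it, the Gaussian argument of [4] also isolates such a sum, although I could not recheck its text. Measuring sparsity by $\sum|\mu_{j,k}|^p$ with $p=2/(2\gamma+1)$ is a standard device (see [10]). The contribution here is to combine these ideas in inequality (6), which controls the risk and its estimate at once.

## 2. THE DATA MODEL AND THRESHOLDING

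The model is that of [8]. A signal $f$ on $[a,b]$, uniformly Lipschitz regular with exponent $\gamma>0$, is sampled at $N=2^J$ points. Its discrete wavelet coefficients are denoted by $\mu_{j,k}$, where $0\leqslant j<J$ and $0\leqslant k<2^j$. Sums over $j,k$ run over these $N-1$ pairs. As in [8], the wavelet is assumed to be such that the standard decay estimate [1] holds:

$$|\mu_{j,k}|\leqslant C_f\,N^{1/2}\,2^{-j(\gamma+1/2)},\tag{1}$$

with $C_f$ independent of $J,j,k$. The regularity of $f$ is used only through (1).

The observations are $Y_{j,k}=\mu_{j,k}+W_{j,k}$. For each $J$, the $W_{j,k}$ are independent copies of a variable $W$ whose symmetric density satisfies

$$h(x)\asymp x^\alpha e^{-\theta x^\beta}\quad\text{as }x\to\infty,\qquad \alpha\in\mathbf R,\quad\theta>0,\quad\beta>0.$$

The further assumption in [8] that $h$ has a bounded derivative will not be needed. Let $\sigma^2=\mathbf EW^2$, and let $\vartheta^2$ be the variance of $W^2$. The assumptions on $h$ give $0<\vartheta^2<\infty$ and

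$$\mathbf E\,W^2e^{s|W|^\beta}<\infty\quad\text{for all }0<s<\theta.\tag{2}$$

The function $\rho_T(y)$ equals $y\mathbf 1(|y|>T)$ for hard thresholding and $\operatorname{sign}(y)(|y|-T)_+$ for soft thresholding. Throughout, $T$ is the universal threshold

$$T=T_U=(\theta^{-1}\ln N)^{1/\beta},$$

and the mean-square risk is

$$R(f,T)=\sum_{j,k}\mathbf E\big(\rho_T(Y_{j,k})-\mu_{j,k}\big)^2.$$

## 3. LIMIT THEOREMS FOR THE RISK ESTIMATE

The risk estimate is $\hat R(f,T)=\sum_{j,k}F[Y_{j,k},T]$, where

$$F[y,T]=\begin{cases}y^2-\sigma^2,&|y|\leqslant T,\\ \sigma^2,&|y|>T\ \text{ (hard thresholding)},\\ \sigma^2+T^2,&|y|>T\ \text{ (soft thresholding)}.\end{cases}\tag{3}$$

We abbreviate $R(f,T_U)$ and $\hat R(f,T_U)$ to $R$ and $\hat R$. The following statement is Theorem 1 of [8].

**Theorem 1.** *In the model of Section 2, let $\gamma>1/2$. Then, for both hard and soft thresholding and every $x\in\mathbf R$,*

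$$\mathbf P\left(\frac{\hat R-R}{\sqrt{\vartheta^22^J}}<x\right)\to\Phi(x)\quad\text{as }J\to\infty,\tag{4}$$

*where $\Phi$ is the standard normal distribution function.*

**Proof.** Put $p=2/(2\gamma+1)$ and $S=\sum_{j,k}(W_{j,k}^2-\sigma^2)$. We show, using only that $0<p\leqslant1$, that

$$\mathbf E|\hat R-S|+R=O\big(JT^2N^{p/2}\big).\tag{5}$$

Let $J$ be so large that $T\geqslant\max(2,\sigma)$. For real $\mu$ and $w$, set

$$\Delta(\mu,w)=\big|F[\mu+w,T]+\sigma^2-w^2\big|+\big(\rho_T(\mu+w)-\mu\big)^2.$$

The left side of (5) is at most $\sum_{j,k}\mathbf E\Delta(\mu_{j,k},W)$. We claim that

$$\Delta(\mu,w)\leqslant8T^2|\mu|^p+23w^2\,\mathbf 1(|w|>T-1).\tag{6}$$

For both rules, $0\leqslant F[y,T]+\sigma^2\leqslant3T^2$ and $|\rho_T(y)-y|\leqslant T$. Hence we always have

$$\Delta\leqslant3T^2+w^2+(T+|w|)^2\leqslant5T^2+3w^2.$$

There are three cases.

- If $|w|>T-1$, then $T\leqslant2|w|$, so $\Delta\leqslant23w^2$.
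- If $|w|\leqslant T-1$ and $|\mu|>1$, then $\Delta\leqslant8T^2\leqslant8T^2|\mu|^p$.
- If $|w|\leqslant T-1$ and $|\mu|\leqslant1$, then $|\mu+w|\leqslant T$, so $\Delta=|2\mu w+\mu^2|+\mu^2\leqslant2T|\mu|\leqslant8T^2|\mu|^p$.

This proves (6). We now take expectations and sum its two terms. Since $p(\gamma+1/2)=1$, estimate (1) gives

$$\sum_{j,k}|\mu_{j,k}|^p\leqslant\sum_{j=0}^{J-1}2^j\cdot C_f^pN^{p/2}2^{-j}=C_f^p\,JN^{p/2}.$$

For the second term, use (2) with $s=\theta(1-p/4)$. Since $\theta(T-1)^\beta\sim\ln N$,

$$N\,\mathbf EW^2\mathbf 1(|W|>T-1)\leqslant Ne^{-s(T-1)^\beta}\,\mathbf EW^2e^{s|W|^\beta}=N^{p/4+o(1)}=O(N^{p/2}).$$

Thus (5) holds.

For $\gamma>1/2$ we have $p<1$, while $JT^2$ is a constant times a power of $\ln N$. By (5), $(\hat R-R-S)/\sqrt N$ tends to zero in $L^1$, and hence in probability. The variable $S$ is a sum of $N-1$ independent identically distributed centered variables with variance $\vartheta^2$. The central limit theorem and Slutsky's lemma give (4). The theorem is proved.

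Strong consistency also follows from (5), whatever the dependence between the observations for different $J$.

**Theorem 2.** *In the model of Section 2, let $\gamma\geqslant1/2$. Then, for both hard and soft thresholding and every $\lambda>1/2$,*

$$\frac{\hat R-R}{2^{\lambda J}}\to0\quad\text{almost surely as }J\to\infty.\tag{7}$$

**Proof.** Here $p\leqslant1$, so (5) applies. Together with $\mathbf E|S|\leqslant\vartheta\sqrt N$, it gives $\mathbf E|\hat R-R|=O(J^{1+2/\beta}2^{J/2})$. The series $\sum_J2^{-\lambda J}|\hat R-R|$ therefore has finite expectation. It converges almost surely, so its terms tend to zero. The theorem is proved.

**Remark.** Theorem 2 of [8] states (7) under the hypothesis $f\in L^2(\mathbf R)$, but its proof uses a bias estimate obtained there for $\gamma>1/2$. The following example, which plays no part in the proofs above, shows that the restriction $\gamma\geqslant1/2$ cannot be removed.

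Take hard thresholding and standard normal noise, with density $\varphi$. For $Y=\mu+W$,

$$F[Y,T]-(\rho_T(Y)-\mu)^2=W^2-1+2\mu W+2(1-WY)\mathbf 1(|Y|>T).$$

Since $(1-w(w+\mu))\varphi(w)$ is the derivative of $(w+\mu)\varphi(w)$, the expectation of this expression is

$$-2T\big(\varphi(T-\mu)+\varphi(T+\mu)\big)<0.\tag{8}$$

It therefore suffices to place many coefficients near $T$. We use the Haar transform of the samples $f(i/N)$ on $[0,1]$:

$$\mu_{j,k}=M^{-1/2}\sum_{i=0}^{M/2-1}\left[f\Big(\frac{kM+i}{N}\Big)-f\Big(\frac{kM+i+M/2}{N}\Big)\right],\qquad M=2^{J-j}.$$

For this transform, (1) is immediate when $\gamma\leqslant1$. All coefficients of $\sin(2\pi2^jx)$ at scale $j$ equal $2M^{-1/2}\cot(\pi/M)$, which is of order $M^{1/2}$ for $M\geqslant4$.

Fix $0<\gamma<1/2$ and $1/2<\lambda<\kappa<1/(2\gamma+1)$. For a rapidly increasing sequence of large integers $J_n$, put $j_n=\lfloor\kappa J_n\rfloor$ and

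$$f(x)=\sum_na_n\sin(2\pi2^{j_n}x),\qquad0\leqslant x\leqslant1.$$

Choose $a_n\asymp\sqrt{J_n}\,2^{-(1-\kappa)J_n/2}$ so that, for $J=J_n$, the coefficients of the $n$th term at scale $j_n$ equal $T$. Then $\sum_na_n2^{\gamma j_n}<\infty$. Hence $f$, extended by zero, is uniformly Lipschitz regular with exponent $\gamma$ and belongs to $L^2(\mathbf R)$.

Let $J=J_n$. The later terms of the series vanish at the sample points provided $j_{n+1}\geqslant J_n$. Bounding the derivative of the earlier terms shows that they contribute

$$O\Big(2^{(1-3\kappa)J_n/2}\sum_{m<n}a_m2^{j_m}\Big)$$

to each $\mu_{j_n,k}$. This is $o(1)$ if $J_n$ grows fast enough. Thus $\mu_{j_n,k}=T+o(1)$ uniformly in $k$, and (8) gives $\mathbf E\hat R-R\leqslant-2^{j_n}$ for large $n$.

The variance of $\hat R$ is at most $9T^42^J$, because $0\leqslant F+1\leqslant3T^2$. By Chebyshev's inequality, $2^{-\lambda J}(\hat R-R)\to-\infty$ in probability along $J=J_n$. Both (4) and (7) therefore fail for this $f$.
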